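# Multi-Hop Broadcast Age of Information under Blind Update Replacement: A Sixth-Power Law for Quasi-Uniform Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite, quasi-uniform planar network in which every node is a source and completes one broadcast per frame. In each frame a node keeps one received update, selected at random, independently of its content and of other nodes. It then either forwards that update or sends its own. We study the broadcast age of information (BAoI) of a source's updates at a distance of $d$ hops. For the worst such pair of nodes, the optimal average BAoI is $d^{6+o(1)}$, and its optimal $L^p$ norm is $d^{4+2p+o(1)}$ for every $p>0$. The lower bound holds for every causal way of choosing between forwarding and sending, including centralized ones. It is attained by probabilistic flooding in which the forwarding probability depends only on the age of the update. We also determine, at the level of exponents, the trade-off between the BAoI at the source and the BAoI at distance $d$.

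## I. Introduction

Age of information (AoI) measures how old the newest available status update is [1]. Wang and Dong [2] introduced a transmitter-side version, the broadcast age of information (BAoI), for networks in which every node wants to reach every other node. Their nodes send one update per frame, and a received update displaces the node's own. They argue that BAoI adds up over hops, interpret its inverse as a spreading velocity, and propose probabilistic flooding for future study.

The delay of a hop tells us how fast an update moves when it is forwarded. It does not tell us how often an update gets through. Under replacement, a node that sends its own update interrupts another source, and a node that forwards silences itself. This leads to the following question.

- How old is the newest update from a source $d$ hops away, if the choice between forwarding and sending is made as well as possible?

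Multi-hop AoI has mostly been studied with relays that select what to forward. For one source, serving the freshest update is optimal under suitable assumptions [3], and gossip ages are governed by first passage percolation [4], [5]. For many sources, [6]–[8] give bounds, schedules and scaling laws. To our knowledge, none of this work treats relays that overwrite the updates of different sources blindly.

Blind overwriting is the voter model [9]. On $\mathbb Z^2$, an opinion survives for time $n$ with probability of order $(\log n)/n$ [10], and reaches a given site at distance $d$ with probability of order $(\log d)/d^2$ [11]. Clustering and persistence were studied in [12]–[14]. In those results no new opinions are created. Here a controller creates them adaptively, and the main task is to bound every controller.

In this paper, we idealize the medium access as one broadcast per node and frame, and we use quasi-uniform rather than Poisson node positions. In this model the rule of [2] gives a BAoI that grows at least exponentially in $d$. Age-dependent flooding reduces the worst-pair average to $d^{6+o(1)}$, and no causal rule does better. The main step shows that old updates can circulate only if nodes stay silent about themselves for nearly as long.

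Section II gives the model, and Section III describes how copies of an update spread. Section IV states the main results, Section V evaluates them, and Section VI concludes. Proofs are in the Appendix.

## II. System Model

The nodes form a *quasi-uniform* set $V\subset\mathbb R^2$: any two are at least $r_0>0$ apart, and every disk of radius $r_1$ contains one. Nodes closer than the transmit range $r>3r_1$ are neighbors. We write $d(x,y)$ for hop distance and $B(x,R)=\{z:d(x,z)\le R\}$.

Fix symmetric weights with $w(x,z)\in[1,w_{\max}]$ for $d(x,z)\le1$, and $w(x,z)=0$ otherwise. Put
$$\pi(x)=\sum_z w(x,z),\qquad P(x,z)=w(x,z)/\pi(x).$$

In frame $0$ every node broadcasts its own update. In frame $t\ge1$, node $x$ draws a *parent* $\Pi_t(x)$ with law $P(x,\cdot)$, independently over $x$ and $t$. Its *candidate* is the update that the parent broadcast in frame $t-1$. Node $x$ either forwards the candidate or broadcasts its own update with time stamp $t$. We call the second action a *birth* at $(x,t)$.

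For example, suppose that the neighbors of $x$ occupy distinct slots of a frame of $T_{\rm F}>\max\deg$ slots, and that $x$ listens to one random slot. Then $P(x,z)=1/T_{\rm F}$ for each neighbor $z$, and $\Pi_t(x)=x$ means that nothing was received. The rule of [2] is to have a birth exactly in that case.

A rule is *causal* if there is a filtration $(\mathcal F_t)$ such that $\Pi_t$ and the decisions of frame $t$ are $\mathcal F_t$-measurable, and $\Pi_{t+1}$ is independent of $\mathcal F_t$. Decisions may therefore use time stamps, identities, positions and the history of the whole network.

**Definition 1.** Let $U_{xy}(t)$ be the largest time stamp among the updates of $y$ that $x$ has broadcast by frame $t$, or $0$ if there is none. The *BAoI of source $y$ at node $x$* is $\Delta_{xy}(t)=t-U_{xy}(t)$. For $p>0$, put
$$A_p(d)=\sup_{d(x,y)=d}\Big(\limsup_{M\to\infty}\frac1M\sum_{t=1}^M\mathbb E\,\Delta_{xy}(t)^p\Big)^{1/p}.$$

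Thus $A_1(0)$ is the worst-node average of the one-hop BAoI of [2], restricted to a node's own updates. Since $\Delta_{xy}\ge\Delta_{yy}$, we have $A_p(d)\ge A_p(0)$.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network and on $p,\varepsilon,\eta,\beta$, but not on $d$ or on the rule.

## III. Forwarding Efficiency of the Network

The network has bounded degree and is roughly isometric to $\mathbb Z^2$, and $cR^2\le|B(x,R)|\le C(1+R)^2$. Volume doubling and the Poincaré inequality pass from $\mathbb Z^2$ to such graphs [15]. Delmotte's theorem [16] then gives, for $t\ge1$,
$$P^t(x,z)\le \frac Ct e^{-c\,d(x,z)^2/t},\qquad P^t(x,z)\ge\frac ct\quad\text{if }d(x,z)^2\le t. \tag{1}$$
Summing the upper bound yields
$$\sum_{z:\,d(x,z)>\lambda\sqrt t}\big[P^t(x,z)+P^t(z,x)\big]\le Ce^{-c\lambda^2}. \tag{2}$$

The *lineage* of a point $(x,t)$ is the sequence $(x,t),(\Pi_t(x),t-1),\dots$, obtained by following parents regardless of births. A point *descends* from every point of its lineage, including itself. Lineages do not depend on the rule. They are $P$-walks that are independent until they meet and coincide afterwards, as in voter model duality [9]. The update broadcast at $(x,t)$ comes from the latest birth on its lineage.

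Let $\sigma(n)$ be the supremum, over $(v,s)$, of the probability that $(v,s)$ has a descendant in frame $s+n$. Let $\mathcal R_n(v,s)$ be the set of nodes that carry a descendant of $(v,s)$ in some frame of $[s,s+n]$.

**Proposition 1.** For $n\ge2$, we have $\sigma(n)\le C(\log n)^5/n$ and $\mathbb E|\mathcal R_n(v,s)|\le C(\log n)^8$.

*Proof.* See Appendix A.

Descendants also tend to occupy a node without interruption. Fix $\eta\in(0,1)$ and put $T=\lfloor n^{1-\eta}\rfloor$. Let $\mathcal M_n(v,s)$ be the set of nodes $z$ such that $(z,u)$ descends from $(v,s)$ for *every* $u\in(s+n-T,s+n]$.

**Proposition 2.** For all large $n$, uniformly in $(v,s)$,
$$\mathbb E|\mathcal M_n(v,s)|\ge\rho_n:=\exp\big(-C(\log\log n)^5\big).$$

*Proof.* See Appendix B.

These propositions are coarse forms of phenomena known on $\mathbb Z^2$ [10], [12], [13]. We prove them because we need discrete time and irregular graphs.

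## IV. Multi-Hop BAoI of the Network

### A. Arbitrary Causal Rules

A causal rule need not be stationary, so we average over space and time. For a bounded function $g(z,t)$, average over the nodes of the Euclidean disk of radius $R$ about the origin and over $1\le t\le M$. Let $M\to\infty$ and then $R\to\infty$, each along a fixed nonprincipal ultrafilter, and call the limit $\langle g\rangle$. This average is linear and monotone, and it ignores finitely many frames.

Let $F$ be a bounded function of two space-time points that vanishes when they are more than a fixed distance apart. Then
$$\Big\langle\sum_{e'}F(\cdot,e')\Big\rangle=\Big\langle\sum_{e}F(e,\cdot)\Big\rangle. \tag{3}$$
Indeed, the two finite sums differ by $O(RM+R^2)$ boundary terms, while there are at least $cR^2M$ points. This is an elementary case of the mass transport principle [17].

Let $H(z,t)$ be the age of the update broadcast at $(z,t)$, whatever its source. Put
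$$m(k)=\big\langle\pi(z)\Pr\{H(z,t)\ge k\}\big\rangle\le C.$$

**Proposition 3.** For $p,\varepsilon>0$, every causal rule and every $k\ge1$,
$$m(k)\le C\,(1+A_p(0))^p\,k^{-p+\varepsilon}.$$

*Proof.* See Appendix C.

**Theorem 1.** For $p,\varepsilon>0$, every causal rule in the model of Section II satisfies, for all $d\ge1$,
$$A_p(d)\ge c\,d^{4-\varepsilon}\qquad\text{and}\qquad (1+A_p(0))^p\,A_p(d)\ge c\,d^{4+2p-\varepsilon}.$$

*Proof.* See Appendix D.

### B. Age-Dependent Probabilistic Flooding

Let $S$ be a positive, decreasing, log-convex sequence with $S(0)=1$ and $\mu=\sum_kS(k)<\infty$. Put $\bar S(k)=\sum_{j\ge k}S(j)$. Under *$S$-flooding*, a candidate whose age in the current frame is $k$ is forwarded with probability
$$q_k=S(k)/S(k-1),$$
using an independent coin. Log-convexity means that $q_k$ is nondecreasing, so older updates are more likely to be forwarded.

**Proposition 4.** Let $\ell=\max\{d(x,y)^2,1\}$ and $K_0=2\ell/S(2\ell)$. Under $S$-flooding, for all $t$ and all integers $K\ge K_0$ and $J\ge1$,
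$$\Pr\{\Delta_{xy}(t)\ge3JK\}\le2J\bar S(K)+e^{-cJ/\mu^2}.$$

*Proof.* See Appendix E.

**Theorem 2.** Let $p>0$, and consider the model of Section II.

(a) For $S(k)=(k+1)^{-1-p}(\log(k+e))^{-p-3}$, we have $A_p(d)\le C\,d^{4+2p}(\log d)^{p+4}$ for all $d\ge2$.

(b) Given $d\ge2$ and $\beta\in(0,p]$, the choice $S(k)=(k+1)^{-1-\beta}e^{-k/d^2}$ gives
$$A_p(0)^p\le C\,d^{2(p-\beta)}(\log d)^C,\qquad A_p(d)\le C\,d^{4+2\beta}(\log d)^C.$$

*Proof.* See Appendix F.

**Corollary 1.** In the model of Section II, every causal rule has
$$\liminf_{d\to\infty}\frac{\log A_p(d)}{\log d}\ge4+2p.$$
For the rule of Theorem 2(a) the limit exists and equals $4+2p$. In particular, the optimal exponent of the average BAoI is $6$.

*Proof.* If $A_p(0)=\infty$, then every $A_p(d)$ is infinite. Otherwise apply Theorem 1. Theorem 2(a) gives the matching upper bound. ∎

**Remark 1.** Under the rule of [2], $x$ can broadcast an update from distance $d$ only if its lineage moves in each of its first $d$ steps. This has probability at most $e^{-cd}$. Hence $\Pr\{\Delta_{xy}(t)<W\}\le We^{-cd}$ for $t\ge W$, and $A_p(d)\ge ce^{cd}$. The same argument applies to any constant forwarding probability below one. By Corollary 1, the velocity $d/A_1(d)$ is at most $d^{-5+o(1)}$ under every causal rule.

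**Remark 2.** The exponent $6$ is not forced by the limit of one broadcast per frame. Suppose that nodes hear all their neighbors, store updates, and choose among them. The algorithm of [18] informs each node of its $k$ nearest sources within $R$ hops in $R+k$ rounds, with one message per node and round. Run it repeatedly with $R=2^j$ and $k=C4^j$, in a periodic share of order $j^{-2}$ of the frames, for every $j\ge1$. Receivers at distance $d$ then have age $O(d^2\log^2d)$.

## V. Numerical Results

The table evaluates Theorems 1 and 2(b) for $p=1$. Its entries are exponents computed from the theorems, not simulations. The first row is the allowed one-hop BAoI, $A_1(0)\le d^{\alpha+o(1)}$.

| $\alpha$ | 0 | 0.5 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|
| Optimal exponent of $A_1(d)$ | 6 | 5.5 | 5 | 4.5 | 4 |
| Parameter $\beta$ | 1 | 0.75 | 0.5 | 0.25 | $\downarrow0$ |

Freshness at distance $d$ can thus be bought only with staleness at the source, and only until the exponent reaches $4$. A single rule that serves all distances must keep $A_1(0)$ finite, which corresponds to the first column.

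## VI. Conclusion

For quasi-uniform planar networks with independent blind replacement, we have shown that the worst-pair $L^p$ norm of the BAoI has optimal distance exponent $4+2p$. A forwarding probability close to $1-(1+p)/k$ at age $k$ attains this exponent, and global knowledge cannot improve it. We have not determined the subpolynomial factor. The proofs also do not cover Poisson node positions, or the queueing and correlated receptions of a full CSMA/CA model.

## Appendix

### A. Proof of Proposition 1

We use a thinning argument in the spirit of [10].

**Lemma 1.**

(a) Let $\tau\ge2$ be an integer. Two lineages at distance at most $\sqrt\tau/4$ merge within $\tau$ steps with probability at least $c/\log\tau$.

(b) Start at most $N$ lineages in one frame. Inspect them after $t_0<\dots<t_I$ steps, where $\tau_i=t_{i+1}-t_i\in[2,n]$. Suppose that at each $t_i$ with $i<I$, with probability at least $1-1/N$, they all lie in a fixed ball of radius $R_i$, and that $1+R_i^2/\tau_i\le D$. Then the number $N_I$ of distinct lineages at $t_I$ satisfies
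$$\mathbb EN_I\le Ne^{-cI/\log n}+CD.$$

(c) For large $n$, at most $n^3$ lineages started in a ball of radius $2\sqrt n\log n$ leave on average at most $C\log^5n$ distinct lineages after $n$ steps.

*Proof.* (a) Let $Q$ count the times in $[0,\tau]$ at which two independent walks from the two sites coincide. Let $s\in[\tau/2,\tau]$. By (1), each walk is at any given node within $\sqrt\tau/4$ of the first site at time $s$ with probability at least $c/\tau$. There are at least $c\tau$ such nodes, so $\mathbb EQ\ge c$. By (1) and the Markov property at the first meeting, $\mathbb E[Q\mid Q>0]\le1+\sum_{s=1}^\tau C/s\le C\log\tau$. Dividing gives the claim.

(b) Take a maximal subset of the ball whose points are more than $\sqrt{\tau_i}/8$ apart. By the volume bounds it has at most $CD$ points. It therefore splits the ball into at most $CD$ cells of diameter at most $\sqrt{\tau_i}/4$. If all $N_i$ lineages are in the ball, we can form at least $(N_i-CD)/2$ disjoint pairs within cells. Each pair that merges lowers the count. By (a), with $\gamma=c/\log n$,
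$$\mathbb EN_{i+1}\le(1-\gamma)\mathbb EN_i+\gamma(CD+1),$$
where the term $1$ accounts for the exceptional event. Iterating gives the claim.

(c) Apply (b) with $N=n^3$, $t_i=i\lfloor n/\log^3n\rfloor$, $I=\lfloor\log^3n\rfloor$ and $R_i=3\sqrt n\log n$. The hypothesis on the balls follows from (2). ∎

By (2), the probability that $(v,s)$ has a descendant outside $B(v,2\sqrt n\log n)$ in frame $s+2n$ is at most $Ce^{-c\log^2n}$. By Lemma 1(c), the lineages from that ball occupy on average at most $C\log^5n$ nodes in frame $s+n$. Each then reaches $(v,s)$ with probability at most $C/n$. This bounds $\sigma(2n)$, and the first claim follows because $\sigma$ is nonincreasing.

Let $\zeta$ be the largest lag $j\le n$ at which $(v,s)$ has a descendant. Then $\mathbb E\zeta\le\sum_{j\le n}\sigma(j)\le C\log^6n$. By (2), except with probability $Cne^{-c\log^2n}$, the descendants at each lag $j\le n$ lie in $B(v,\sqrt j\log n)$. In that case $|\mathcal R_n|\le C(1+\zeta)\log^2n$. Since always $|\mathcal R_n|\le Cn^2$, the second claim follows. ∎

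### B. Proof of Proposition 2

Put $\lambda=\log\log n$, so that $e^{-c\lambda^2}$ is eventually smaller than every negative power of $\log n$. Fix $z\in B(v,\sqrt n/4)$, and follow the $T$ lineages of the points $(z,u)$ with $s+n-T<u\le s+n$. Each step below is conditional on the success of the previous steps.

*Step 1.* By (2), with probability $1-o(1)$ all these lineages lie in $B(z,\sqrt T\log T)$ in frame $s+n-T$. Apply Lemma 1(c), Markov's inequality and (2). With probability at least $1/2$, at most $\log^6n$ lineages remain in frame $s+n-2T$, all in $B(z,3\sqrt T\log T)$.

*Step 2.* Count steps from that frame. Put
$$t_0=\lceil n^{1-2\eta/3}\rceil,\qquad t_{i+1}=t_i+\lceil t_i/\lambda^2\rceil,\qquad R_i=\lambda\sqrt{t_i}.$$
Let $I$ be the first index with $t_I\ge n^{1-\eta/3}$. Then $I\ge c\lambda^2\log n$ and $t_I\le2n^{1-\eta/3}$. Since $3\sqrt T\log T\le\sqrt{t_0}$, each lineage is outside $B(z,R_i)$ at $t_i$ with probability at most $Ce^{-c\lambda^2}$.

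Lemma 1(b) therefore applies with $N=\log^6n$ and $D=1+\lambda^4$, and gives $\mathbb EN_I\le C\lambda^4$. With probability at least $1/2$, at most $k=\lceil C\lambda^4\rceil$ lineages remain at $t_I$, all in $B(z,R_I)$.

*Step 3.* Suppose that at most $k$ lineages lie in $B(z,R)$, with $1\le R\le\sqrt n/9$. Run them for $\lceil64R^2\rceil$ steps. If there are at least two, a chosen pair merges with probability at least $c/\log n$. The probability that some lineage ends outside $B(z,10\lambda R)$ is at most $Cke^{-c\lambda^2}=o(1/\log n)$.

Repeat this $k$ times, starting from $R=R_I$. The radii never exceed $(10\lambda)^kR_I=n^{1/2-\eta/6+o(1)}$, and the total number of steps is at most $n^{1-\eta/3+o(1)}$. With probability at least $(c/\log n)^k\ge e^{-C\lambda^5}$, a single lineage remains, and it lies within $\sqrt n/4$ of $z$.

*Step 4.* This lineage is within $\sqrt n/2$ of $v$, and between $n/2$ and $n$ steps remain until frame $s$. By (1), it reaches $(v,s)$ with probability at least $c/n$.

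Hence $\Pr\{z\in\mathcal M_n(v,s)\}\ge ce^{-C\lambda^5}/n$. Summing over the at least $cn$ choices of $z$ completes the proof. ∎

### C. Proof of Proposition 3

We may assume $A_p(0)<\infty$. Call $(z,t)$ a *$k$-kill* if it is a birth and $H(\Pi_t(z),t-1)\ge k$. Put $\kappa(k)=\langle\pi(z)\Pr\{(z,t)\text{ is a }k\text{-kill}\}\rangle$. Since $\Pi_t$ is independent of $\mathcal F_{t-1}$,
$$\pi(z)\big[\Pr\{H(z,t)\ge k+1\}+\Pr\{(z,t)\text{ is a }k\text{-kill}\}\big]=\sum_vw(z,v)\Pr\{H(v,t-1)\ge k\}.$$
By (3) and the symmetry of $w$,
$$\kappa(k)=m(k)-m(k+1). \tag{4}$$

Fix $k\ge0$, $\eta\in(0,1)$ and a large $n$, and let $T=\lfloor n^{1-\eta}\rfloor$. For $t\ge n$ define
$$E(z,t)=\bigcup_v\{z\in\mathcal M_n(v,t-n),\ H(v,t-n)\ge k\}.$$
The union is disjoint, because a lineage has one point in each frame. By causality, $\mathcal M_n(v,t-n)$ is independent of $H(v,t-n)$. Proposition 2 and (3) give
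$$\langle\Pr E\rangle\ge c\rho_n\,m(k). \tag{5}$$

We split $E(z,t)$ into two cases.

*Case 1: $z$ has no birth in $(t-T,t]$.* Then $\Delta_{zz}(t)\ge T$. By Markov's inequality, this case contributes at most $\theta=A_p(0)^p/T^p$ to $\langle\Pr E\rangle$.

*Case 2: there is a birth at $(z,u)$ for some $u\in(t-T,t]$.* Let $(y,t-n+j)$, with $1\le j\le n$, be the earliest birth after frame $t-n$ on the lineage of $(z,u)$. Its parent still carries the update that was broadcast at $(v,t-n)$. Thus $(y,t-n+j)$ is a $(k+j-1)$-kill, and $z\in\mathcal R_n(y,t-n+j)$.

The kill is $\mathcal F_{t-n+j}$-measurable, while $\mathcal R_n(y,t-n+j)$ depends only on later parents. The two are therefore independent. Take a union bound over $y$ and $j$, and apply (3), Proposition 1 and (4). Case 2 contributes at most
$$C\log^8n\sum_{j=1}^n\kappa(k+j-1)=C\log^8n\,\big[m(k)-m(k+n)\big].$$

Combining the two cases with (5), we obtain
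$$c\rho_n\,m(k)\le\theta+C\log^8n\,\big[m(k)-m(k+n)\big].$$
With $\delta=c\rho_n/(C\log^8n)=n^{-o(1)}$, this gives $m(k+n)\le(1-\delta)m(k)+\delta\theta/(c\rho_n)$. Iterating from $k=0$,
$$m(In)\le Ce^{-\delta I}+C\theta/\rho_n\qquad(I\ge1).$$

Given a large $k$, take $n=\lfloor k^{1-\eta}\rfloor$ and $I=\lfloor k^\eta\rfloor$. Then $In\le k$ and $T\ge ck^{1-2\eta}$, so
$$m(k)\le Ce^{-k^{\eta/2}}+A_p(0)^p\,k^{-p+2p\eta+o(1)},$$
where the $o(1)$ does not depend on the rule. Choose $\eta<\varepsilon/(2p)$. Bounded $k$ is covered by $m(k)\le C$. ∎

### D. Proof of Theorem 1

We may assume that $A_p(d)<\infty$. Since $A_p(d)\ge1$, we may also assume that $d$ is large. For each $y$ choose a node $x=x(y)$ at distance $d$. Let $\varphi(y,s)$ be the probability that an update is born at $(y,s)$ and is later broadcast by $x$.

Put $W=\lceil2^{1/p}A_p(d)\rceil$. By Markov's inequality, the time average of $\Pr\{\Delta_{xy}(t)<W\}$ has lower limit at least $1/2$. For $t\ge W$, this probability is at most $\sum_{t-W<s\le t}\varphi(y,s)$. Hence
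$$\langle\varphi\rangle\ge\frac1{2W}\ge\frac c{A_p(d)}. \tag{6}$$

Put $k=\lfloor d^2/\log^2d\rfloor$, and let
$$\nu=\big\langle\Pr\{\text{an update is born at }(y,s)\text{ and is broadcast by some node in frame }s+3k\}\big\rangle.$$
Fix $j\in[k,2k)$. Such an update is broadcast at age $j$ at a point that has a descendant $k$ frames later. By (3) and causality, $\nu\le\sigma(k)\langle\Pr\{H=j\}\rangle$. Summing over $j$ and using Proposition 1,
$$\nu\le\frac{\sigma(k)\,m(k)}k\le\frac{C\,m(k)\log^5k}{k^2}.$$

An update that reaches $x$ either survives to age $3k$ or arrives earlier. By (1), an earlier arrival has probability at most $\sum_{j\le3k}P^j(x,y)\le Cke^{-c\log^2d}\le Cd^{-4-2p}$. With (6), this gives
$$\frac1{A_p(d)}\le\frac{C\,m(k)\log^5k}{k^2}+Cd^{-4-2p}.$$
The first inequality of the theorem follows from $m(k)\le C$. The second follows from Proposition 3, applied with $\varepsilon/4$. ∎

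### E. Proof of Proposition 4

Realize the coins by independent uniform variables $\xi(z,t)$, so that a candidate of age $k$ is forwarded when $\xi(z,t)\le q_k$. Let $\mathcal F_t$ be generated by the parents and coins up to frame $t$.

Given all parents, the age along a lineage, read forward in time, is a Markov chain. It moves from $k-1$ to $k$ with probability $q_k$, and otherwise to $0$. Its stationary law is $S(k)/\mu$. Since $q_k$ is nondecreasing, two copies driven by the same coins stay ordered. The chain started at $0$ is therefore dominated by the stationary chain, and at all times it satisfies
$$\Pr\{H=0\}\ge1/\mu,\qquad\Pr\{H\ge k\}\le\bar S(k). \tag{7}$$

Consider a block of frames $(a,a+3K]$. Let $N$ count the pairs $(s,j)$, with $a+K<s\le a+2K$ and $\ell\le j<2\ell$, for which an update born at $(y,s)$ is broadcast at $(x,s+j)$. Since $K\ge2\ell$, $N$ is $\mathcal F_{a+3K}$-measurable.

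*First moment.* For a path $\omega=(z_0,\dots,z_j)$ from $y$ to $x$, let $G(s,\omega)$ be the event that $\Pi_{s+i}(z_i)=z_{i-1}$ and $\xi(z_i,s+i)\le q_i$ for $1\le i\le j$. This event is independent of $\mathcal F_s$, and
$$N=\sum_{s,\omega}\mathbf 1\{\text{birth at }(y,s)\}\,\mathbf 1_{G(s,\omega)}.$$
By (1),
$$g:=\sum_\omega\Pr G(s,\omega)=\sum_{j=\ell}^{2\ell-1}S(j)P^j(x,y)\ge cS(2\ell),$$
so $gK\ge c\ell$. Also $\mathbb E[N\mid\mathcal F_a]=gKb$, where $b$ is the average over $s$ of $\Pr\{\text{birth at }(y,s)\mid\mathcal F_a\}$.

*Second moment.* Pairs of terms with equal $s$ contribute at most $\ell N$ to $N^2$. If two terms with different $s$ are both nonzero, their space-time paths are disjoint, because a point broadcasts only one update. The events $G$ of disjoint paths are independent of each other and of $\mathcal F_a$. Thus $\mathbb E[N^2\mid\mathcal F_a]\le\ell gK+(gK)^2$, and the Cauchy–Schwarz inequality gives
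$$\Pr\{N>0\mid\mathcal F_a\}\ge cb^2.$$

*Births.* Let $h$ be the average over $s$ of $\Pr\{H(y,s)\ge s-a\mid\mathcal F_a\}$. If $H(y,s)<s-a$, the lineage of $(y,s)$ has a birth after frame $a$. Restarting the chain at the first such birth and using (7) gives $b\ge(1-h)/\mu$. Also by (7), $\mathbb Eh\le\bar S(K)$, so $\Pr\{h>1/2\}\le2\bar S(K)$.

If $t<3JK$, then $\Delta_{xy}(t)<3JK$. Otherwise split $(t-3JK,t]$ into $J$ blocks. The event $\Delta_{xy}(t)\ge3JK$ requires $N=0$ in every block. Some block has $h>1/2$ with probability at most $2J\bar S(K)$. By successive conditioning, the probability that every block has $h\le1/2$ and $N=0$ is at most $(1-c/\mu^2)^J$. ∎

### F. Proof of Theorem 2

Both sequences are decreasing and log-convex, and $\mu\le C$ uniformly in $d$. Let $u_0=CK_0\log K_0$ with $C$ large. For $u\ge u_0$, apply Proposition 4 with $J=\lceil C_1\log u\rceil$ and $K=\lfloor u/(3J)\rfloor\ge K_0$. For a suitable constant $C_1$ this gives, uniformly in $t$,
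$$\Pr\{\Delta_{xy}(t)\ge u\}\le C\log u\cdot\bar S(cu/\log u)+u^{-p-1}. \tag{8}$$
We insert (8) into
$$\mathbb E\Delta_{xy}(t)^p\le u_0^p+\int_{u_0}^\infty pu^{p-1}\Pr\{\Delta_{xy}(t)\ge u\}\,du .$$

(a) The right side of (8) is at most $Cu^{-p}(\log u)^{-2}$, so the integral is bounded by a constant. The claim follows from $K_0\le Cd^{4+2p}(\log d)^{p+3}$.

(b) The right side of (8) is at most
$$C(\log u)^{1+\beta}u^{-\beta}\exp\Big(-\frac{cu}{d^2\log u}\Big)+u^{-p-1}.$$
The range $u>d^2\log^3d$ contributes $O(1)$ to the integral, and the rest contributes at most $Cd^{2(p-\beta)}(\log d)^C$. Finally, $K_0\le C$ when $x=y$, and $K_0\le Cd^{4+2\beta}$ when $d(x,y)=d$. Both bounds follow. ∎
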